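# SIS Epidemic Waves under Fast Logit Learning on Homogeneous Networks: The Role of the Cheeger Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a susceptible-infected-susceptible (SIS) epidemic in which individuals decide on social distancing by logit learning and play the distancing game only with their neighbors. Prevalence is public, payoffs are conformist, and the social network is large and sparse, with a vertex-transitive local limit. We determine the course of an outbreak when rationality is high but fixed and revisions are sufficiently fast, without any closure approximation for behavior. The answer depends on the network through one number, the normalized Cheeger constant $\phi$ of the local limit. Let $\theta(y)$ be the prevalence at which an individual is indifferent when a fraction $y$ of her neighbors distance, and suppose that $\theta(\frac{1-\phi}{2})$ is below the uncontrolled endemic level. If $\phi>0$, as on random regular graphs, prevalence oscillates forever, with troughs near $\theta(\frac{1+\phi}{2})$, peaks near $\theta(\frac{1-\phi}{2})$ and an explicit limiting period. If $\phi=0$, as on lattices, the amplitude tends to zero as revisions become fast, even where the well-mixed equilibrium is unstable. On lattices this stabilization is due to bounded rationality: if $\theta(0)$ is also below the uncontrolled level, waves return once rationality is large relative to the revision rate.

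## I. Introduction

Epidemics often come in waves, and behavior is one of the causes. People distance when infection is high, infection falls, and they relax. Feedback-evolving games [2], [3] model this loop. Maitra, Paarporn and Eksin [1] coupled an SIS epidemic with logit learning in a well-mixed population. They found payoffs for which the endemic equilibrium is locally stable below a rationality threshold and unstable above it, where their simulations oscillate. They left networked populations for future work.

The instability in [1] comes from conformity: distancing is more attractive when others distance. People conform to their acquaintances, however, so a convention can be overturned locally. Simulations of related network models show waves [4], and show that recurrence differs between lattices and random graphs [5]. Logit learning in a pairwise coordination game is the Glauber dynamics of an Ising model [6]. Oscillations of Ising models with negative feedback have been studied by mean-field theory and simulation [7], [8], and dissipative variants have been treated rigorously on the complete graph [9] and in a low-temperature scaling limit in one dimension [10].

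The closest structural result is static. Jonasson and Steif [11] showed that a transitive graph supports Ising phase coexistence in a nonzero field exactly when it is nonamenable. Isoperimetry also governs the time needed to adopt a convention [12] and the efficiency of local coordination [13]. Coexistence alone does not imply waves, because feedback could hold the population at a state between the two phases.

We therefore ask: *on which networks does bounded rationality remove epidemic waves, and how large are the waves that remain?* We answer this for conformist payoffs on large networks with a vertex-transitive local limit, when rationality $\sigma$ is large and the revision rate $\nu$ is large depending on $\sigma$. Consider an outbreak that starts from low prevalence and independent actions. With the notation of the abstract, put
$$I_\pm=\theta\Big(\frac{1\mp\phi}{2}\Big),$$
and let $\bar I$ be the endemic level without distancing.

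- If $\phi>0$ and $I_+<\bar I$, prevalence oscillates forever, approximately between $I_-$ and $I_+$ (Theorem 1).
- If $I_+>\bar I$, distancing never takes hold and prevalence ends up near $\bar I$ (Theorem 1).
- If $\phi=0$ and $I_+<\bar I$, the amplitude vanishes as $\nu\to\infty$ (Theorem 2).

The order of the parameters matters. On lattices with $\theta(0)<\bar I$, waves between $\theta(1)$ and $\theta(0)$ occur when $\nu$ is large and $\sigma\ge\nu^2$ (Theorem 3). To our knowledge, the amplitude and period of such waves have not been derived before on bounded-degree networks without a closure approximation.

We use two known inequalities for factors of i.i.d. processes, due to Lyons and Nazarov [14] and to Csóka, Harangi and Virág [15]. We also use Holley's free energy method [16], applied on finite approximating graphs as in Shriver [17]. The new step is to show that, in the regime above, the population switches convention at the Cheeger threshold and, when $\phi>0$, cannot stop partway.

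Section II presents the model, and Section III characterizes the behavioral response to a given prevalence signal. Section IV proves that waves exist. Section V treats amenable networks and the role of rationality. Section VI evaluates the results for an example of [1], and Section VII concludes.

## II. Coupled Epidemic and Behavioral Dynamics on a Network

Let $G_n$ be $d$-regular graphs on $n$ vertices, with $n\to\infty$. We assume that they converge locally to an infinite connected vertex-transitive graph $G=(V,E)$ with root $o$. This means that, for each $R$, all but a vanishing fraction of the radius-$R$ balls of $G_n$ are isomorphic to the ball $B(o,R)$ of $G$. Tori converge to $\mathbb Z^k$, and random regular graphs converge to the regular tree.

Each individual either cooperates (distances) or defects. As in [1], prevalence obeys
$$\dot I=f(x,I):=\beta(1-x)I(1-I)-\gamma I,\tag{1}$$
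where $x$ is the fraction of cooperators. We assume $\beta>\gamma>0$ and put $\bar I=1-\gamma/\beta$ and $\Lambda=\beta+\gamma$, so that $|\dot I|\le\Lambda$.

We also keep the payoffs of [1], but average them over neighbors. If a fraction $y$ of an individual's neighbors cooperate, her gain from defecting is
$$\Delta U(y,I)=(1-I)\big[y\delta_{TR1}+(1-y)\delta_{PS1}\big]+I\big[y\delta_{TR0}+(1-y)\delta_{PS0}\big].$$
Each individual revises at the rings of her own Poisson clock of rate $\nu$, and then cooperates with probability
$$\frac{1}{1+e^{\sigma\Delta U(y,I)}}.\tag{2}$$
Initially, individuals cooperate independently with probability $x_0$. Replacing $y$ by $x$ and setting $\nu=1$ gives the model of [1].

Throughout, we assume $\delta_{TR1},\delta_{PS1}>0>\delta_{TR0},\delta_{PS0}$. Thus defection is dominant without disease and cooperation is dominant at full prevalence. Then $\Delta U(y,\cdot)$ has a unique zero $\theta(y)\in(0,1)$. We also assume that payoffs are *conformist*:
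$$\theta(1)<\theta(0).$$
Being a ratio of affine functions, $\theta$ is then strictly decreasing. Write
$$\Delta U(y,I)=w(y)\,(\theta(y)-I)=b(I)\big(\tfrac12-y\big)-h(I),$$
and let $w_0>0$ and $M$ be the minimum and maximum of $w$ on $[0,1]$. Then $|\Delta U|\le M$ and $|b|\le2M$. On $J:=[\theta(1),\theta(0)]$, the function $b(I)=\Delta U(0,I)-\Delta U(1,I)$ satisfies $b_0\le b\le M$ for some $b_0>0$.

**Definition 1.** Let $\partial K$ be the set of edges with exactly one endpoint in $K$. The *normalized Cheeger constant* of $G$ and the two *switching levels* are
$$\phi=\inf_{0<|K|<\infty}\frac{|\partial K|}{d|K|},\qquad I_\pm=\theta\Big(\frac{1\mp\phi}{2}\Big).$$
The graph $G$ is *amenable* if $\phi=0$.

Since $\phi\le1-1/d$, both levels lie in the interior of $J$. We will use
$$\Delta_+(I):=\frac{b\phi}{2}-h=w\big(\tfrac{1-\phi}{2}\big)(I_+-I),\qquad
\Delta_-(I):=\frac{b\phi}{2}+h=w\big(\tfrac{1+\phi}{2}\big)(I-I_-).$$

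Give each vertex an independent *label*, consisting of its initial action, its clock, and a uniform variable for each ring. The vertex cooperates at a ring when this variable is below (2). Any deterministic measurable *input* $I:[0,\infty)\to[0,1]$ then defines a process $A_t$ of cooperator sets, on $G$ or on $G_n$.

Labels outside $B(v,R)$ can affect $v$ by time $t$ only through $R$ time-ordered revisions along a walk from $v$. This has probability at most
$$(d\nu t)^R/R!.\tag{3}$$
Hence the process on $G$ is well defined, and local statistics on $G_n$ converge to those on $G$. On $G$ we set $x(t)=\mathbb P(o\in A_t)$, which is continuous in $t$.

**Lemma 1.** *Given $x_0$ and $I(0)$, exactly one input $I(\cdot)$ satisfies (1) with $x(t)=\mathbb P(o\in A_t)$. At each fixed time, the prevalence and the cooperating fraction of the coupled system on $G_n$ converge in probability to $I(t)$ and $x(t)$.*

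*Proof:* See the Appendix. ∎

Our theorems concern this large-population limit.

## III. Characterization of the Behavioral Response

In this section $I(\cdot)$ is an input that need not satisfy (1). Two observations are used repeatedly.

*Symmetry.* Exchanging the two actions and replacing $I$ by $1-I$ preserves our payoff assumptions and exchanges the roles of $I_+$ and $I_-$.

*Monotonicity.* Run two processes with the same labels and inputs $I\le I'$. If $b(I)\ge0$ or $b(I')\ge0$, then $y\le y'$ implies $\Delta U(y,I)\ge\Delta U(y',I')$. An inclusion $A_t\subset A'_t$ is therefore preserved as long as these conditions hold.

### A. Interface Density

Call a random set $A\subset V$ *local* if the event $\{v\in A\}$ can be decided, with arbitrarily small error probability, by an isomorphism-invariant rule that reads the labels in a ball around $v$. By (3), $A_t$ and its complement are local. Define the density and the *interface density* by
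$$p=\mathbb P(o\in A),\qquad s=\frac1d\sum_{v\sim o}\mathbb P(o\in A,\ v\notin A).$$
All vertices have the same marginal, so $A$ and its complement have the same $s$. We write $s(t)$ for the interface density of $A_t$.

**Lemma 2.** *A local set of density $p\in(0,1)$ satisfies*
$$s\ge\frac{\phi^2}{2}\,p(1-p),\tag{4}$$
$$s\ge\Big(\phi-\frac{2}{\ln(1/p)}\Big)p.\tag{5}$$

*Proof:* These are forms of the inequalities of [14] and [15], respectively. The Appendix proves them in our setting. ∎

### B. Free Energy and Settled Times

On $G_n$ define the potential
$$H_I(A)=\frac{b(I)}{2d}|\partial A|-h(I)|A|.$$
Adding to $A$ a vertex with a fraction $y$ of cooperating neighbors changes $H_I$ by $\Delta U(y,I)$. Hence $|H_I|$ and $|\partial_IH_I|$ are at most $Mn$. Moreover, a revision at $v$ is the kernel $P_v$ that resamples $v$ from $\pi_I\propto e^{-\sigma H_I}$ given the other vertices.

Let $\mu_t$ be the law of $A_t$ on $G_n$, so that $\dot\mu_t=\nu\sum_v(\mu_tP_v-\mu_t)$. It has full support for $t>0$. Let
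$$\Phi_n(t)=\sigma\mu_t(H_{I(t)})-\operatorname{Ent}(\mu_t),$$
where $\operatorname{Ent}$ is Shannon entropy. The ratio $\mu P_v/\pi_I$ does not depend on the action of $v$, and $\mu$ and $\mu P_v$ have the same marginal off $v$. With Pinsker's inequality, this gives
$$\sum_A(\mu P_v-\mu)\ln\frac{\mu}{\pi_I}=\sum_A(\mu P_v-\mu)\ln\frac{\mu}{\mu P_v}\le-\|\mu-\mu P_v\|_1^2.$$
Thus, almost everywhere on an interval where the input is Lipschitz,
$$\dot\Phi_n\le\sigma Mn|\dot I|-\nu\sum_v\|\mu_t-\mu_tP_v\|_1^2.\tag{6}$$

The entropy lies in $[0,n\ln2]$, and $\mu_t(H_I)/n$ converges to $e(t):=\frac b2s(t)-h\,x(t)$. If the input is constant on $[t,t']$, it follows that
$$e(t')\le e(t)+1/\sigma.\tag{7}$$

**Definition 2.** A time is *settled* if at that time
$$w_0(I-I_+)(1-x)\le1/\sigma,\qquad w_0(I_--I)\,x\le1/\sigma,\tag{8}$$
and, in case $b(I)\ge0$, also
$$\frac b2s\le\Delta_+(I)(1-x)+\frac1\sigma,\qquad\frac b2s\le\Delta_-(I)\,x+\frac1\sigma.\tag{9}$$

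**Lemma 3.** *For each $\sigma>0$ there is a constant $C_\sigma$ with the following property. For every $\nu$, every $x_0$ and every $\Lambda$-Lipschitz input, the unsettled times in any unit interval have measure at most $\zeta:=C_\sigma/\nu$.*

*Proof:* Choose a finite set $K\subset B(o,R)$ with $|\partial K|/(d|K|)\le\phi+1/(5\sigma M)$, and let
$$g(A)=\frac{H_I(A)-H_I(A\cup K)}{|K|}.$$
This difference depends only on $K$ and its neighbors, so it is defined on $G$. Also $|g|\le M$.

We first show that $\mathbb Eg(A_t)\le0.8/\sigma$ at most times. Consider a copy of $K$ in $G_n$, and let $P_K$ resample it from $\pi_I$ given the outside. The conditional Gibbs law minimizes free energy. Comparing it with the point mass at full cooperation on $K$ gives $(\mu P_K)(g)\le(\ln2)/\sigma$ for every $\mu$.

Let $Q=\prod_{v\in K}P_v$, in any fixed order. It produces each configuration on $K$ with probability at least $\kappa=(1+e^{\sigma M})^{-|K|}$. Hence $\|\mu Q^\ell-\mu P_K\|_1\le2(1-\kappa)^\ell$. Since Markov kernels contract the $\ell^1$ norm, telescoping gives $\|\mu-\mu Q^\ell\|_1\le\ell\sum_{v\in K}\|\mu-\mu P_v\|_1$. Therefore
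$$\mu_t(g)\le\frac{\ln2}{\sigma}+2M(1-\kappa)^\ell+M\ell\sum_{v\in K}\|\mu_t-\mu_tP_v\|_1.$$

Place one copy of $K$ at each vertex of $G_n$ whose $(R+1)$-ball agrees with that of $G$. Each vertex lies in at most $d^{R+1}$ copies. Averaging over the copies and letting $n\to\infty$ yields
$$\mathbb Eg(A_t)\le\frac{\ln2}{\sigma}+2M(1-\kappa)^\ell+M\ell d^{R+1}r(t),$$
where
$$r(t)^2=\liminf_n\frac1n\sum_v\|\mu_t-\mu_tP_v\|_1^2.$$
By (6) and Fatou's lemma, the integral of $r^2$ over a unit interval is at most $(\sigma M(2+\Lambda)+1)/\nu$. Fix $\ell$ with $2M(1-\kappa)^\ell\le0.05/\sigma$. By Markov's inequality, $\mathbb Eg(A_t)\le0.8/\sigma$ outside a set of measure $O(1/\nu)$ in that interval.

We now bound $\mathbb Eg$ from below. Put $S=K\setminus A$, and let $N(\cdot,\cdot)$ count edges between two sets. Then
$$|K|\,g(A)=\frac{b}{2d}\Big[N(S,A)-N\big(S,V\setminus(A\cup K)\big)\Big]+h|S|.$$
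The first count has mean $d|K|s$, the second has mean at most $|\partial K|(1-x)$, and $\mathbb E|S|=|K|(1-x)$. If $b\ge0$, this gives
$$\mathbb Eg\ge\frac b2s-\Delta_+(I)(1-x)-\frac{0.2}{\sigma}.$$
The first inequality of (9) follows, and $s\ge0$ gives the first inequality of (8).

If $b<0$, only (8) is required, and it is trivial unless $I>I_+$. In that case add the vertices of $S$ one at a time. Each lowers the potential by at least $-\Delta U(1,I)\ge w_0(I-I_+)$, so $\mathbb Eg\ge w_0(I-I_+)(1-x)$.

The second inequalities of (8) and (9) follow by symmetry. ∎

### C. Persistence of a Convention

By (8), defection gives way once prevalence is above $I_+$. The next lemma shows that it does not give way earlier, however many revisions take place.

**Lemma 4.** *Let $\epsilon\in(0,\frac12)$, and let $\delta>0$ satisfy $I_+-\delta\in J$ and $I_-+\delta\in J$. There are $p_1\in(0,\epsilon)$ and $\sigma_1$ such that the following hold for all $\sigma\ge\sigma_1$, all $\nu$, all $x_0$ and all inputs.*

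- *If $x(\tau)\le p_1$ and $I\le I_+-\delta$ on $[\tau,\tau']$, then $x\le\epsilon$ on $[\tau,\tau']$.*
- *If $1-x(\tau)\le p_1$ and $I\ge I_-+\delta$ on $[\tau,\tau']$, then $1-x\le\epsilon$ on $[\tau,\tau']$.*

*Proof:* By symmetry it suffices to prove the first statement. By monotonicity we may replace the input after time $\tau$ by the constant $I^\circ=I_+-\delta$.

Let $c=\Delta_+(I^\circ)\in(0,M]$, and choose $p_0\in(0,\epsilon]$ with $M/\ln(1/p_0)\le c/2$. Set $p_1=cp_0/(8M)$ and $\sigma_1=4/(cp_0)$. Since $s\le x$,
$$e(\tau)\le\Delta U(0,I^\circ)\,x(\tau)\le Mp_1.$$
By (7), $e(t)\le3cp_0/8$ for all $t\ge\tau$. If $x(t)=p_0$ at some such time, then (5) gives
$$e(t)\ge\Big(\Delta_+(I^\circ)-\frac{b}{\ln(1/p_0)}\Big)p_0\ge\frac{cp_0}{2},$$
a contradiction. By continuity, $x$ stays below $p_0$. ∎

## IV. Existence of Epidemic Waves

### A. Complete Switching

Lemmas 3 and 4 locate the switch. We must still show that it is completed, since a partial switch could hold prevalence at $I_+$ forever. Near $I_+$, inequality (9) forces the interface to be small, whereas (4) forces it to be large at intermediate densities.

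We need only the following property of the epidemic. For some $c,\epsilon_0>0$ and almost every time at which $I\in[I(0)-\epsilon_0,\ I_++\epsilon_0]$,
$$x\le\epsilon_0\ \Rightarrow\ \dot I\ge c,\qquad x\ge1-\epsilon_0\ \Rightarrow\ \dot I\le-c.\tag{10}$$

**Proposition 1.** *Let $\phi>0$. Fix $I(0)\in(0,I_-)$, constants $c,\epsilon_0>0$, and $0<\epsilon<\min\{\epsilon_0,\frac12\}$. If $\sigma$ is sufficiently large and $\nu\ge\nu_0(\sigma)$, then every $\Lambda$-Lipschitz input satisfying (10) admits times $t_1<t_2<\cdots\to\infty$ such that:*

- *for odd $k$, $|I(t_k)-I_+|\le\epsilon$, and $1-x\le\epsilon$ at settled times in $[t_k,t_{k+1})$;*
- *for even $k$, $|I(t_k)-I_-|\le\epsilon$, and $x\le\epsilon$ at settled times in $[t_k,t_{k+1})$;*
- *$t_{k+1}-t_k\le4/c$, and $I_--\epsilon\le I(t)\le I_++\epsilon$ for all $t\ge t_1$.*

*Proof:* Put $a=b_0\phi^2/4$. Choose $\delta>0$ so small that
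$$3\delta\le\epsilon,\quad3M\delta\le a\epsilon,\quad I(0)\le I_--3\delta,\quad I_+-I_-\ge5\delta,$$
and $[I_--2\delta,I_++2\delta]\subset J$. Take $p_1,\sigma_1$ from Lemma 4, and let $\sigma\ge\max\{\sigma_1,1/(w_0\delta p_1)\}$. Finally, take $\nu$ so large that $2\zeta\le\epsilon$ and $(c+\Lambda)\zeta\le\frac12\min\{c,\delta\}$. Every interval of length $2\zeta$ contains a settled time in its interior, and $I$ changes by at most $\delta$ on such an interval.

At a settled time with $|I-I_+|\le2\delta$, inequalities (4) and (9) give
$$(1-x)(ax-2M\delta)\le1/\sigma.$$
If $x>\epsilon$, the second factor exceeds $M\delta$. Hence at such a time
$$x\le\epsilon\quad\text{or}\quad1-x\le p_1.\tag{11}$$

Pick a settled time $t_0\le2\zeta$. Then $I(0)-\delta\le I(t_0)\le I_--2\delta$, so (8) gives $x(t_0)\le p_1$.

Now suppose that at some time $\tau$ we have $x(\tau)\le p_1$ and $I(0)-\delta\le I(\tau)\le I_-+2\delta$. Let $\tau'$ be the first later time at which one of the following holds:

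1. $1-x\le p_1$;
2. $I\ge I_++2\delta$;
3. $I$ is $\delta$ below its running maximum since $\tau$.

We claim that $x\le\epsilon$ at every settled time in $[\tau,\tau')$. While the running maximum is at most $I_+-\delta$, this is Lemma 4. Afterwards $|I-I_+|\le2\delta$, and the claim follows from (11) because alternative 1 has not occurred.

By (10), $\dot I\ge c$ at almost all of these times. At unsettled times, $\dot I\ge-\Lambda$. Thus, for finite $t<t'$ in $[\tau,\tau']$,
$$I(t')-I(t)\ge c(t'-t)-(c+\Lambda)\zeta\,(t'-t+1)\ge\frac c2(t'-t)-\frac\delta2.$$
Therefore $\tau'-\tau\le4/c$, and alternative 3 does not occur.

If alternative 2 occurred, there would be a settled time in $(\tau,\tau')$ with $I\ge I_++\delta$. By (8), alternative 1 would already hold at that time, which is impossible.

Hence $1-x(\tau')\le p_1$. By Lemma 4 the running maximum has exceeded $I_+-\delta$, so $|I(\tau')-I_+|\le2\delta$. Also $I(\tau)-\delta\le I\le I_++2\delta$ on $[\tau,\tau']$.

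Starting from $\tau'$, the symmetric argument gives a time $\tau''\le\tau'+4/c$ with $x(\tau'')\le p_1$ and $|I(\tau'')-I_-|\le2\delta$. In between, $I_--2\delta\le I\le I_++3\delta$. The time $\tau''$ satisfies the hypothesis placed on $\tau$, so we can iterate from $t_0$. Each step lasts at least $\delta/\Lambda$, and hence $t_k\to\infty$. ∎

### B. Amplitude and Period

For $I_+<\bar I$, define
$$T_\uparrow=\frac{1}{\beta-\gamma}\ln\frac{I_+(\bar I-I_-)}{I_-(\bar I-I_+)},\qquad T_\downarrow=\frac1\gamma\ln\frac{I_+}{I_-}.$$
We now state the main result.

**Theorem 1.** *Fix $x_0\in[0,1]$ and $0<I(0)<\min\{I_-,\bar I\}$. For every $\epsilon>0$ there is $\sigma_0$, and for every $\sigma\ge\sigma_0$ there is $\nu_0$, such that the following hold for all $\nu\ge\nu_0$.*

*(i) Suppose $\phi>0$ and $I_+<\bar I$. There are times $t_1<t_2<\cdots\to\infty$ such that $I_--\epsilon\le I(t)\le I_++\epsilon$ for all $t\ge t_1$. For odd $k$,*
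$$|I(t_k)-I_+|\le\epsilon,\qquad|t_{k+1}-t_k-T_\downarrow|\le\epsilon,\qquad\int_{t_k}^{t_{k+1}}(1-x)\,dt\le\epsilon,$$
*and for even $k$,*
$$|I(t_k)-I_-|\le\epsilon,\qquad|t_{k+1}-t_k-T_\uparrow|\le\epsilon,\qquad\int_{t_k}^{t_{k+1}}x\,dt\le\epsilon.$$

*(ii) Suppose $I_+>\bar I$. Then $\limsup_{t\to\infty}|I(t)-\bar I|\le\epsilon$.*

*Proof:* (i) On $[I(0),I_+]$ we have $f(0,I)=\beta I(\bar I-I)>0$ and $f(1,I)=-\gamma I<0$. By continuity, (10) holds with constants independent of $\sigma$ and $\nu$. Apply Proposition 1 with a small $\epsilon'$ in place of $\epsilon$. For even $k$,
$$\int_{t_k}^{t_{k+1}}x\,dt\le\frac{4\epsilon'}{c}+\zeta\Big(\frac4c+1\Big)=O(\epsilon').$$
Since $|f(x,I)-f(0,I)|\le\beta x$,
$$\int_{I(t_k)}^{I(t_{k+1})}\frac{dI}{f(0,I)}=\int_{t_k}^{t_{k+1}}\frac{f(x,I)}{f(0,I)}\,dt=t_{k+1}-t_k+O(\epsilon').$$
The left side equals $T_\uparrow+O(\epsilon')$. Odd $k$ is treated in the same way with $f(1,I)$. The implied constants do not depend on $k$, $\sigma$ or $\nu$, so a small $\epsilon'$ proves (i).

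(ii) Equation (1) gives $I(t)\le\bar I$ for all $t$. Choose $\delta$ admissible in Lemma 4 with $\bar I\le I_+-\delta$ and $I(0)\le I_--3\delta$, and apply that lemma with a small $\epsilon'$. As in Proposition 1, (8) gives an early time $t_0$ with $x(t_0)\le p_1$. Thus $x\le\epsilon'$ for all $t\ge t_0$. Comparison in (1) yields
$$\liminf_{t\to\infty}I(t)\ge1-\frac{\gamma}{\beta(1-\epsilon')},$$
which proves (ii). ∎

The population thus behaves like a thermostat whose dead band is set by $\phi$. A larger Cheeger constant gives higher peaks and lower troughs, until the peak passes $\bar I$ and distancing is no longer adopted.

### C. Transmission along the Network

The same levels appear when the infection also travels on the network. Replace (1) by the following process. Individuals are initially infected independently with probability $I(0)$ and recover at rate $\gamma$. An infected defector infects each neighbor at rate $\beta/d$. The signal $I(t)$ is the probability that $o$ is infected. Lemma 1 holds with the same proof, counting disagreements in health as well as in action.

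**Corollary 1.** *Suppose $\beta\phi^2(1-I_+)>2\gamma$ and $0<I(0)<I_-$. For every small $\epsilon>0$, all sufficiently large $\sigma$ and all $\nu\ge\nu_0(\sigma)$, this model satisfies the conclusions of Proposition 1.*

*Proof:* Add the initial health and the infection and recovery clocks to the labels. The infected set is then local, so (4) applies to it. Hence
$$\beta\Big(\frac{\phi^2}{2}I(1-I)-x\Big)-\gamma I\ \le\ \dot I\ \le\ \beta(1-x)-\gamma I.$$
These bounds give (10), and $|\dot I|\le\Lambda$ still holds. ∎

## V. Stability on Amenable Networks and Impact of Rationality

### A. Fixed Rationality

We return to (1). When $b(I)\ge0$, learning at the constant input $I$ is the Glauber dynamics of a ferromagnetic Ising model with coupling $\sigma b(I)/(4d)$ and field $\sigma h(I)/2$. The function $h$ vanishes only at $I^\dagger:=\theta(\frac12)$. We use two published facts.

- Started from full defection or full cooperation, this dynamics converges to the minimal or maximal Gibbs state, respectively [18, Chs. III–IV]. We denote their cooperator densities by $X^-(I)\le X^+(I)$.
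- On an amenable transitive graph, the Gibbs state is unique in a nonzero field [11]. Thus $X^-(I)=X^+(I)$ for $I\ne I^\dagger$.

Write $X^\pm(I^\dagger)=(1\pm m_\sigma)/2$, where $m_\sigma$ is the spontaneous magnetization. Let $x^e(I)=1-\gamma/(\beta(1-I))$ be the cooperation level that holds prevalence at $I$.

**Theorem 2.** *Let $\phi=0$, and fix a finite $\sigma$. Suppose that one of the following holds:*

*(a) $|2x^e(I^\dagger)-1|\le m_\sigma$;*

*(b) $I^\dagger<\bar I$ and $\sigma$ is sufficiently large;*

*(c) $b\ge0$ on $[0,1]$.*

*Then there is a number $I^*_\sigma$ such that, for all $x_0$ and all $I(0)>0$,*
$$\lim_{\nu\to\infty}\ \limsup_{t\to\infty}|I(t)-I^*_\sigma|=0.$$
*In case (a), $I^*_\sigma=I^\dagger$. In case (b), $I^*_\sigma\to I^\dagger$ as $\sigma\to\infty$.*

*Proof:* Work on the interval $J'=\{I\in(0,1):b(I)\ge0\}$, which contains $J$. By monotonicity, $X^-$ and $X^+$ are nondecreasing. If $I<I'$, uniqueness holds at one of the two points, so $X^+(I)\le X^-(I')$. Since $x^e$ is strictly decreasing, $Z^\pm:=X^\pm-x^e$ satisfy $Z^+(I)<Z^-(I')$. Define
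$$I^*_\sigma=\inf\{I\in J':Z^-(I)>0\}.$$
Within $J'$, we have $Z^+<0$ to the left of $I^*_\sigma$ and $Z^->0$ to its right.

In case (a), $Z^-(I^\dagger)\le0\le Z^+(I^\dagger)$, so $I^*_\sigma=I^\dagger$.

In case (b), apply Lemma 3 to constant inputs with $\nu>C_\sigma$, and let $t\to\infty$ through settled times. For small $\delta$, (8) shows that $X^+(I^\dagger-\delta)$ and $1-X^-(I^\dagger+\delta)$ are at most $1/(\sigma w_0\delta)$. Since $0<x^e(I^\dagger)<1$, we obtain $|I^*_\sigma-I^\dagger|\le\delta$ for large $\sigma$.

In case (c), $J'=(0,1)$ and $I^*_\sigma\in[0,1)$.

In all three cases, fix $I'\in J'$ slightly above $I^*_\sigma$, and choose $x'$ with $x^e(I')<x'<X^-(I')$. There is $T$, independent of $\nu$, such that the process with input $I'$ started from full defection has density at least $x'$ at time $T/\nu$. If $I\ge I'$ throughout $[t-T/\nu,t]$, monotonicity gives $x(t)\ge x'$. Hence
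$$\dot I/I\le\beta(1-x')(1-I')-\gamma<0.$$
Every excursion above $I'$ therefore ends, and an excursion that starts at $I'$ stays below $I'+\Lambda T/\nu$. Thus $\limsup_tI(t)\le I'+\Lambda T/\nu$.

If $I^*_\sigma>0$, fix $I''\in J'$ slightly below it and compare with the process started from full cooperation. Now $\dot I/I$ is bounded below by a positive constant after a delay $T'/\nu$. This gives $\liminf_tI(t)\ge I''-\Lambda T'/\nu$. Let $\nu\to\infty$, and then let $I'$ and $I''$ tend to $I^*_\sigma$. ∎

**Remark 1.** In [1], an endemic equilibrium with $x=\frac12$ and $\Delta U=0$ requires an exact equality among the parameters, namely $x^e(I^\dagger)=\frac12$. On $\mathbb Z^k$ with $k\ge2$, we have $m_\sigma\to1$. Case (a) then holds for all large $\sigma$ whenever $I^\dagger<\bar I$, so the limiting prevalence equals $I^\dagger$ without any tuning.

### B. Rationality Large Relative to the Revision Rate

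Theorem 2 relies on occasional mistakes, which seed the better convention. The next result shows that the waves return when mistakes are too rare.

**Theorem 3.** *Suppose that $G$ has subexponential growth, as $\mathbb Z^k$ does. Let $\theta(0)<\bar I$ and $0<I(0)<\theta(1)$. For every $\epsilon>0$, all sufficiently large $\nu$ and all $\sigma\ge\nu^2$,*
$$\big|\limsup_{t\to\infty}I(t)-\theta(0)\big|\le\epsilon,\qquad\big|\liminf_{t\to\infty}I(t)-\theta(1)\big|\le\epsilon.$$

*Proof:* Choose $c>0$ and $\epsilon_0\in(0,1)$ so that (10) holds on $[I(0)-\epsilon_0,\theta(0)+\epsilon_0]$. Choose $\delta>0$ such that $b>0$ within distance $2\delta$ of $J$ and
$$2\delta\le\min\{\epsilon,\ \epsilon_0,\ \theta(1)-I(0)\},\qquad3\delta\le\min\big\{\theta(0)-\theta(\tfrac1d),\ \theta(1-\tfrac1d)-\theta(1)\big\}.$$
Call a quantity *negligible* if it is at most $Ce^{-c'\nu}$, with $C,c'>0$ independent of $\nu$ and $\sigma$. Up to time $\delta/\Lambda$ we have $I\le\theta(1)-\delta$. Hence $x(\delta/\Lambda)\le e^{-\nu\delta/\Lambda}+e^{-\sigma w_0\delta}$, which is negligible.

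Suppose that $x(\tau)$ is negligible and $I(0)-\delta\le I(\tau)\le\theta(1)+2\delta$. Let $\tau_1$ be the next time at which $I=\theta(0)-1/\nu$. Let $q(t)$ be the value of (2) at $y=0$, so that $q\le e^{-w_0\nu}$ on $[\tau,\tau_1]$.

Every cooperator can be traced back, through cooperating neighbors, to a cooperator at time $\tau$ or to an adoption with $y=0$. Put $T=2/c$ and $R=\lceil e^2d\nu T\rceil$. By (3), for $\tau\le t\le\min\{\tau_1,\tau+T\}$,
$$x(t)\le|B(o,R)|\big(x(\tau)+\nu Te^{-w_0\nu}\big)+e^{-R}.$$
This tends to zero as $\nu\to\infty$, by subexponential growth. So $\dot I\ge c$ on this interval, $\tau_1<\tau+T$, and $x(\tau_1)\to0$.

Put $C_1=1/c+2$, $\tau_2=\tau_1+C_1/\nu$ and $\epsilon_1=\frac12\epsilon_0e^{-dC_1}$. We claim that
$$\int_{\tau_1}^{\tau_2}\nu q\,dt>\epsilon_1.\tag{12}$$
Otherwise, $\dot x\le\nu(q+dx)$ gives $x\le\epsilon_0$ on $[\tau_1,\tau_2]$. Then $\dot I\ge c$, so $I\ge\theta(0)$ and $q\ge\frac12$ during the last $2/\nu$ of this interval. The integral is then at least $1$, a contradiction.

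Let $\tau'=\tau_1+\delta/\Lambda$. On $[\tau_1,\tau']$ we have $|I-\theta(0)|\le2\delta$. A revision whose uniform variable is below $q$ therefore gives cooperation, whatever the neighbors do. A revising individual with a cooperating neighbor defects with probability at most $e^{-\sigma w_0\delta}$; call this an error.

Fix a self-avoiding path of length $\lfloor\delta\nu/(4\Lambda)\rfloor$ from $o$. The probability of an error on it during $[\tau_1,\tau']$ is negligible. For an edge $uv$ of the path, consider the event that:

- $u$ revises exactly once in $[\tau_1,\tau_2+1/\nu]$, before $\tau_2$ and with uniform variable below $q$;
- $v$ revises in $[\tau_2,\tau_2+1/\nu]$.

By (12), its probability is at least $\epsilon_1e^{-C_1-1}(1-e^{-1})$. These events are independent for disjoint edges, so one of them occurs except with negligible probability.

Barring errors, both endpoints of that edge cooperate from time $\tau_2+1/\nu$ until $\tau'$. The cooperating segment containing them never shrinks, and it advances toward $o$ at rate at least $\nu$. At least $\delta/(2\Lambda)$ time remains, so a Poisson tail bound shows that $1-x(\tau')$ is negligible.

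The constants in this last bound do not depend on those assumed for $x(\tau)$. The symmetric argument carries prevalence down to $\theta(1)+1/\nu$ and restores the hypothesis on $\tau$. We can therefore iterate with fixed constants. Eventually $I$ stays in $[\theta(1)-2\delta,\theta(0)+2\delta]$, and it comes within $1/\nu$ of both $\theta(0)$ and $\theta(1)$ in every cycle. ∎

**Remark 2.** Neighborhoods of a fixed radius do not determine which of Theorems 1 and 2 applies. The standard Cayley graphs of the free nilpotent groups on two generators are $4$-regular, amenable, and local limits of their finite quotients. Their girth tends to infinity with the nilpotency class. So, for every $R$, some network with $\phi=0$ has the same $R$-balls as the $4$-regular tree, for which $\phi=\frac12$.

## VI. Numerical Example

We evaluate our formulas at the parameters of Table II in [1]:
$$\beta=0.5,\quad\gamma=0.2,\quad\delta_{PS1}=0.25,\quad\delta_{TR1}=1.5,\quad\delta_{PS0}=-0.25,\quad\delta_{TR0}=-6.75.$$
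They satisfy our assumptions, with $\theta(y)=(1+5y)/(2+31y)$, $\bar I=0.6$ and $I^\dagger=0.2$. The entries below are limiting values given by the theorems, not simulation results.

| Network | Regime | $\phi$ | Trough | Peak | Period |
|---|---|---|---|---|---|
| Square lattice | any fixed $\sigma$, $\nu\to\infty$ | 0 | 0.200 | 0.200 | no waves |
| Random 4-regular | $\nu\to\infty$, then $\sigma\to\infty$ | 0.5 | 0.188 | 0.231 | 2.07 |
| Random 20-regular | $\nu\to\infty$, then $\sigma\to\infty$ | 0.9 | 0.183 | 0.352 | 7.20 |
| Square lattice | $\sigma\ge\nu^2$, $\nu\to\infty$ | 0 | 0.182 | 0.500 | not computed |

In the well-mixed model, the equilibrium at $I=0.2$ is unstable for $\sigma>14$ [1]. It remains unstable for every $\nu\ge1$, because its Jacobian has trace $-0.05+\nu(0.075\sigma-1)$. Here $x^e(I^\dagger)=\frac12$, so Theorem 2(a) applies at every finite rationality. On amenable networks, the threshold of [1] therefore disappears in the fast-learning limit.

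## VII. Conclusions and Future Work

We analyzed an SIS epidemic coupled with conformist logit learning on large networks with a vertex-transitive local limit. At high fixed rationality and sufficiently fast revision, the Cheeger constant sets the prevalence levels at which distancing is adopted and abandoned. When the upper level is below the uncontrolled endemic level, waves of non-vanishing amplitude persist exactly on nonamenable networks, with explicit limiting amplitude and period.

The results have several limits. Our bounds on $\sigma_0$ and $\nu_0$ are far from practical, and we did not treat the borderline case $I_+=\bar I$ in general. Theorem 1 controls every wave but does not assert convergence to an exactly periodic orbit. Theorem 2 controls prevalence and allows rapid fluctuations of behavior. Heterogeneous networks, local information about prevalence, and the exact rationality at which waves first appear remain open.

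## References

[1] U. Maitra, K. Paarporn, and C. Eksin, "SIS epidemic containment under game-theoretic rational learning," arXiv:2610.03173, 2026.

[2] J. S. Weitz, C. Eksin, K. Paarporn, S. P. Brown, and W. C. Ratcliff, "An oscillating tragedy of the commons in replicator dynamics with game-environment feedback," *Proc. Natl. Acad. Sci.*, vol. 113, pp. E7518–E7525, 2016.

[3] K. Paarporn and C. Eksin, "SIS epidemics coupled with evolutionary social distancing dynamics," in *Proc. American Control Conference*, 2023, pp. 4308–4313.

[4] M. Ye, L. Zino, A. Rizzo, and M. Cao, "Game-theoretic modeling of collective decision making during epidemics," *Phys. Rev. E*, vol. 104, 024314, 2021.

[5] M. A. Amaral, "Quarantine games on networks: Beyond epidemic establishment," arXiv:2612.04872, 2026.

[6] L. E. Blume, "The statistical mechanics of strategic interaction," *Games Econ. Behav.*, vol. 5, pp. 387–424, 1993.

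[7] D. Sinelschikov, A. Poggialini, M. F. Abbate, and D. De Martino, "Emergence of collective self-oscillations in minimal lattice models with feedback," arXiv:2306.01823, 2023.

[8] A. Poggialini, I. Topal, F. Lombardi, and D. De Martino, "Synchronization, kinematic waves and spike-phase-separation in feedback Ising neural networks on heterogeneous graphs," arXiv:2607.28275, 2026.

[9] P. Dai Pra, M. Fischer, and D. Regoli, "A Curie–Weiss model with dissipation," *J. Stat. Phys.*, vol. 152, pp. 37–53, 2013.

[10] R. Cerf, P. Dai Pra, M. Formentin, and D. Tovazzi, "Rhythmic behavior of an Ising model with dissipation at low temperature," *ALEA*, vol. 18, 2021.

[11] J. Jonasson and J. E. Steif, "Amenability and phase transition in the Ising model," *J. Theoret. Probab.*, vol. 12, pp. 549–559, 1999.

[12] A. Montanari and A. Saberi, "The spread of innovations in social networks," *Proc. Natl. Acad. Sci.*, vol. 107, pp. 20196–20201, 2010.

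[13] T. Hutchcroft, O. Rospuskova, and O. Tamuz, "Local coordination and the geometry of social networks," arXiv:2602.12571, 2026.

[14] R. Lyons and F. Nazarov, "Perfect matchings as IID factors on non-amenable groups," *European J. Combin.*, vol. 32, pp. 1115–1125, 2011.

[15] E. Csóka, V. Harangi, and B. Virág, "Entropy and expansion," *Ann. Inst. Henri Poincaré Probab. Stat.*, vol. 56, 2020.

[16] R. Holley, "Free energy in a Markovian model of a lattice spin system," *Comm. Math. Phys.*, vol. 23, pp. 87–99, 1971.

[17] C. Shriver, "Free energy, Gibbs measures, and Glauber dynamics for nearest-neighbor interactions on trees," arXiv:2011.00653, 2020.

[18] T. M. Liggett, *Interacting Particle Systems*. Springer, 1985.

## Appendix

**Proof of Lemma 1:** Run two processes with the same labels and inputs $I,I'$. On $G_n$ we allow the inputs to be random, continuous and adapted. Let $D(t)$ be the expected fraction of vertices whose actions differ; on $G$, this is the disagreement probability at $o$. The function (2) is Lipschitz in $(y,I)$ and the graph is regular, so
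$$D(t)\le C\int_0^t\big(D(u)+\mathbb E|I(u)-I'(u)|\big)\,du.$$
By Gronwall's inequality, $D(t)\le C_T\int_0^t\mathbb E|I-I'|\,du$ for $t\le T$. Equation (1) is Lipschitz and preserves $[0,1]$ for any $x(\cdot)$ with values in $[0,1]$. Picard iteration therefore gives a unique solution on $G$.

Let $I_n$ be the prevalence in the coupled system on $G_n$. Let $\tilde x_n$ be the cooperating fraction on $G_n$ under the deterministic input $I$. By (3) and local convergence, $\tilde x_n(t)$ has mean tending to $x(t)$ and variance tending to zero. The bound on $D$, together with (1), gives
$$\mathbb E|I_n(t)-I(t)|\le C'_T\int_0^t\big(\mathbb E|I_n-I|+\mathbb E|\tilde x_n-x|\big)\,du.$$
Gronwall's inequality shows that the left side tends to zero. Then $D(t)\to0$, so the cooperating fraction converges as well. ∎

**Proof of Lemma 2:** Both inequalities are preserved under limits. We may therefore assume that membership in $A$ is given exactly by an invariant rule of radius $R$.

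Call a vertex of $G_n$ good if its $(2R+1)$-ball agrees with that of $G$. Let $Y_u\in\{0,1\}$ be the output of the rule at a good vertex $u$, and set $Y_u=0$ otherwise. Enumerate the labels as $\omega_1,\dots,\omega_n$.

Let $W_j$ be the set of good vertices within distance $R$ of vertex $j$. It induces a subgraph isomorphic to an induced subgraph of $G$, so $|\partial K|\ge\phi d|K|$ for all $K\subset W_j$. Integrating over level sets, every $\psi\ge0$ supported in $W_j$ satisfies
$$\sum_{uv}|\psi(u)-\psi(v)|\ge\phi d\sum_u\psi(u),\tag{13}$$
where the left sum runs over edges. Applying this to $\psi^2$ and using Cauchy–Schwarz, every real $\psi$ supported in $W_j$ satisfies
$$\sum_{uv}(\psi(u)-\psi(v))^2\ge\frac{\phi^2d}{2}\sum_u\psi(u)^2.\tag{14}$$

To prove (4), take $\psi_j(u)=\mathbb E[Y_u\mid\omega_{\le j}]-\mathbb E[Y_u\mid\omega_{<j}]$, which is supported in $W_j$. Sum (14) over $j$ and take expectations. Orthogonality of martingale differences gives
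$$\sum_{uv}\mathbb P(Y_u\ne Y_v)\ge\frac{\phi^2d}{2}\sum_u\operatorname{Var}(Y_u).$$
Dividing by $dn$ and letting $n\to\infty$ yields (4).

To prove (5), let $\psi_j(u)$ be the mutual information between $Y_u$ and $\omega_j$ given $\omega_{<j}$. It is nonnegative and supported in $W_j$. The chain rule gives
$$\operatorname{Ent}(Y_u)=\sum_j\psi_j(u),\qquad\operatorname{Ent}(Y_u,Y_v)\ge\sum_j\max\{\psi_j(u),\psi_j(v)\}.$$
Hence $\operatorname{Ent}(Y_u\mid Y_v)+\operatorname{Ent}(Y_v\mid Y_u)\ge\sum_j|\psi_j(u)-\psi_j(v)|$. Sum over edges, use (13), and let $n\to\infty$. With $L=\ln(1/p)$, we obtain on $G$
$$\frac1d\sum_{v\sim o}\operatorname{Ent}(Y_v\mid Y_o)\ge\phi\operatorname{Ent}(Y_o)\ge\phi pL.$$

Conditional entropy is at most the expected logarithmic loss of any predictor. Predict $Y_v=1$ with probability $\frac12$ when $Y_o=1$, and with probability $p$ when $Y_o=0$. This bounds the left side by
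$$p\ln2+sL+(1-p)\ln\frac{1}{1-p}\le sL+2p.$$
Dividing by $L$ proves (5). ∎
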